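# Neural Spectrahedra Are Exceptional: A Classification of the Activation Functions That Admit Exact Semidefinite Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized two-layer neural networks can be trained by an exact finite convex program when the activation is ReLU or a polynomial of degree two. We determine which other activations allow this. Consider any continuous activation that has a continuous nonzero derivative on some interval, apart from an explicit family of fractional powers. We prove that its training problem has an exact semidefinite formulation for all data if and only if it is piecewise affine or a polynomial of degree at most two. For every other such activation there is a six-dimensional data set on which no semidefinite program of any size is exact. For tanh, sigmoid, GELU, swish and softplus, the impossibility persists under a broad class of regularizers, on random data, and when exponential and power cones are allowed. With vector outputs and a Euclidean penalty, only affine activations remain possible. Finally, the fractional powers yield a new positive result: for $|s|^a$ with $0<a<1$ and a matching normalization of the neurons, training is exactly a finite Lasso problem.

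## 1 Introduction

We study when the training of a neural network can be rewritten as a finite convex program with the same global optimum. The problem is

$$p^*=\min_{\{u_j,\alpha_j\}_{j=1}^m,\ \|u_j\|_2=1}\ \ell\Big(\sum_{j=1}^m\sigma(Xu_j)\alpha_j,\ y\Big)+\beta\sum_{j=1}^m|\alpha_j|, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ is the data matrix, $\ell$ is a convex loss, $\beta>0$ and $m\ge n+1$.

Two solutions are known. For ReLU, (1) is equivalent to training with weight decay, and Pilanci and Ergen [2] reformulated it as a second-order cone program. For $\sigma(s)=as^2+bs+c$, Bartan and Pilanci [1] reformulated it as a semidefinite program (SDP) of size $O(d)$. They also defined lifted parameter spaces for higher degrees and noted that analytic activations can be represented in the same manner, but analyzed only degree two. To handle swish, for instance, they replace it by a quadratic approximation.

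This raises the question of whether cubics, swish, GELU or squared ReLU have exact formulations of their own. Complexity theory does not decide it, since ReLU training is NP-hard [8] and still has one. We show that they do not. The two known cases account for essentially all exact semidefinite formulations of (1).

### 1.1 Overview of Our Contributions

- We classify the activations for which (1) has an exact SDP on all data: they are the piecewise affine functions and the polynomials of degree at most two. Only the latter allow polynomial size. The SDP may depend on $X$ in any way, and no complexity assumption is used.
- For the standard smooth activations, we show that changing the regularizer does not help. Neither does adding exponential and power cones, or drawing the data at random.
- We give an exact finite convex program for the activations $|s|^a$, $0<a<1$. To our knowledge, it is the first one for an activation that is not piecewise polynomial.
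- We show that a Euclidean penalty on vector output weights rules out both nonlinear families in the classification. The formulation of [1] also cannot be extended to three layers.

| Activation | Setting | Exact formulation | Source |
|---|---|---|---|
| Polynomial of degree $\le2$ | (1) | SDP of size $2d+3$ | [1] |
| Piecewise affine, not affine | (1) | SDP, but not of polynomial size | Thm 3.1 |
| All others covered by Thm 3.1 | (1) | No SDP | Thm 3.1 |
| tanh, sigmoid, GELU, swish, softplus | General penalty | None, even with exponential cones | Thm 6.1 |
| $\lvert s\rvert^a$, $0<a<1$ | $\lVert u_j\rVert_a=1$ | Finite Lasso | Thm 7.1 |
| Non-affine, covered by Thm 3.1 | Vector output, $\sum_j\lVert\alpha_j\rVert_2$ | No SDP | Thm 8.1 |

*Table 1: Summary of the results.*

### 1.2 Prior Work

Wide two-layer networks lead to infinite-dimensional convex problems for any activation [15]. Finite formulations are known for ReLU [2], degree two polynomials [1] and the discontinuous threshold activation [16]. Vector output ReLU networks lead to copositive programs [7].

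Scheiderer [3] gave the first convex semialgebraic sets with no semidefinite lift. Fawzi [5] adapted his method to separable quantum states. Bodirsky, Kummer and Thom [4] treated the copositive cone by a different method. We use the conclusions of [3] and [4]. The argument in Proposition 5.1, which passes from a lift to a local sum of squares, is also due to Scheiderer, and we follow the form it takes in [5]. We add stability under perturbation and the treatment of small non-semidefinite cones. Lifts over small cones alone were studied in [17, 18].

Lower bounds on the size of lifts of polytopes were proved by Lee, Raghavendra and Steurer [6]; see [19] for recent exponential bounds. The size statement in Theorem 3.1 is a direct reduction to [6]. On the positive side, Hildebrand [9] found a lift for cubics on the sphere in $\mathbb R^3$, so our classification needs some lower bound on $d$.

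These works treat specific algebraic sets. In our setting the activation is an almost arbitrary function, the network has no bias, and the output weights have both signs. The main new steps are to create a bias on a face of the lifted set, and to show that a lift forces the activation to be piecewise analytic.

### 1.3 Notation

Scalar functions act entrywise on vectors. We write $S^q$ for the unit sphere in $\mathbb R^{q+1}$, and $\mathbb S^r_+$ for the cone of positive semidefinite $r\times r$ matrices. Smooth means $C^\infty$. A piecewise affine function has finitely many breakpoints in each bounded interval.

We call $\sigma:\mathbb R\to\mathbb R$ **admissible** if it is continuous and has a continuous nonzero derivative on some open interval. We call it a **power activation** if

$$\sigma(s)=c_0+c_1|s|^{a_1}+c_2\operatorname{sgn}(s)|s|^{a_2},\qquad a_1,a_2>0. \tag{2}$$

A power activation is **fractional** if a nonzero term in (2) has a non-integer exponent.

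### 1.4 Preliminaries on Semidefinite Lifting

A **lift** of a convex set $K$ over a closed convex cone $\mathcal C$ is a representation $K=\pi(\mathcal C\cap\mathcal L)$, where $\mathcal L$ is an affine subspace and $\pi$ is an affine map. When $\mathcal C=\mathbb S^r_+$, it is a **semidefinite lift of size $r$**. We use the following known facts.

- **(F1)** Sets with semidefinite lifts are semialgebraic. This class is closed under affine images, finite intersections, closures, polars, dual cones and convex hulls of finite unions [12].
- **(F2)** (Hilbert) If $q\ge4,\ k\ge2$ or $q\ge3,\ k\ge3$, some nonnegative form of degree $2k$ in $q$ variables is not a sum of squares. It can be taken positive definite, because the sums of squares form a closed cone.
- **(F3)** The cones of nonnegative sextic forms in three variables and of nonnegative quartic forms in four variables have no semidefinite lift [3].
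- **(F4)** For $N\ge5$, the copositive cone $\{Q=Q^T\in\mathbb R^{N\times N}: w^TQw\ge0\ \forall w\ge0\}$ has no semidefinite lift [4].
- **(F5)** There is $\delta>0$ such that, for large $N$, every semidefinite lift of the cut polytope on $N$ vertices has size at least $2^{N^\delta}$ [6].

A **$\kappa$-conic lift** is a lift over $\mathbb S^r_+\times\mathcal C_1\times\dots\times\mathcal C_J$, where $r,J$ are arbitrary and each $\mathcal C_j$ has dimension at most $\kappa$ and is definable in the real exponential field. Programs built from linear, second-order, semidefinite, exponential and three-dimensional power cones give $3$-conic lifts.

- **(F6)** The real exponential field is o-minimal [11]. Hence definable surjections have definable sections. Also, for every $j$, the domain of a definable map splits into finitely many $C^j$ submanifolds on each of which the map is $C^j$ [10].

### 1.5 Paper Organization

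Section 2 describes the lifted representation. Section 3 states the classification and proves sufficiency. Sections 4 and 5 prove necessity. Other regularizers and cones are studied in Section 6, fractional activations in Section 7, and vector output and deeper networks in Section 8. Three auxiliary proofs are in the appendix.

## 2 Lifted Representations for General Activations

**Definition 1 (Neural body).** The neural body of $\sigma$ on $X$ is the compact convex set

$$\mathcal K_\sigma(X)=\operatorname{conv}\{\pm\sigma(Xu):\|u\|_2=1\}\subseteq\mathbb R^n.$$

By Carathéodory's theorem, (1) is equivalent to minimizing $\ell(\hat y,y)+\beta t$ over $t\ge0$ and $\hat y\in t\mathcal K_\sigma(X)$. A semidefinite lift of the neural body therefore gives a formulation of the kind in [1], valid for all losses and labels.

**Remark 2.1.** The converse holds even for the squared loss and a single $\beta$. Suppose $p^*(y)$ is, for all $y$, the value of a minimization SDP whose constraints depend affinely on $y$. By (F1), the epigraphs of $p^*$ and of its Fenchel conjugate have semidefinite lifts. The conjugate equals $\|v\|_2^2/4$ on $\beta\mathcal K_\sigma(X)^\circ$ and $+\infty$ elsewhere. Projecting and taking the polar gives a lift of $\mathcal K_\sigma(X)$.

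It is convenient to treat all data sets at once. Let $\Omega$ be a compact space and $\mathcal V$ a vector space of continuous functions on it. A **body** of $(\Omega,\mathcal V)$ is a set $\operatorname{conv}F(\Omega)$, where $F$ is a finite tuple of functions in $\mathcal V+\mathbb R$. The pair is **liftable** if all its bodies have semidefinite lifts.

Define the set of signed neurons and their features by

$$\mathcal N=\{\pm1\}\times S^{d-1},\qquad\mathcal V_\sigma=\operatorname{span}\{(\xi,u)\mapsto\xi\sigma(x^Tu):x\in\mathbb R^d\}.$$

The bodies of $(\mathcal N,\mathcal V_\sigma)$ are exactly the affine images of the neural bodies in dimension $d$.

To **select** with $g\in\mathcal V+\mathbb R$ means to replace $\Omega$ by the set $\Omega'$ of maximizers of $g$. Then

$$\operatorname{conv}F(\Omega')=\{z:(\max g,\ z)\in\operatorname{conv}(g,F)(\Omega)\}. \tag{3}$$

Affine slices and affine images inherit a lift over the same cone. So selection preserves liftability, the size of lifts, and the existence of $\kappa$-conic lifts.

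We will aim to reach one of the three sets

$$\operatorname{conv}\{v^{\otimes6}:v\in S^2\},\qquad\operatorname{conv}\{v^{\otimes4}:v\in S^3\},\qquad\operatorname{conv}\{ww^T:w\in S^q,\ w\ge0\}\quad(q\ge4). \tag{4}$$

Their dual cones are, up to lineality, the cones in (F3) and (F4). Hence none of them has a semidefinite lift.

## 3 Classification of Activation Functions

**Theorem 3.1 (Activations with exact semidefinite training).** *Let $\sigma$ be admissible and not fractional, and fix $d\ge6$. The following are equivalent.*

1. *$\mathcal K_\sigma(X)$ has a semidefinite lift for every $n$ and every $X\in\mathbb R^{n\times d}$.*
2. *$\sigma$ is piecewise affine or is a polynomial of degree at most two.*

*Moreover, lifts of size polynomial in $n$ and $d$ exist for all data if and only if $\sigma$ is a polynomial of degree at most two.*

The theorem excludes the transcendental activations in common use. It also excludes cubics, squared ReLU, hard-swish and softsign, whose neural bodies are semialgebraic.

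We prove here that 2 implies 1. The rest of the proof occupies the next two sections.

For degree at most two, the neural spectrahedron of [1] gives a lift with two blocks of size $d+1$ and one scalar inequality.

Let $\sigma$ be piecewise affine. Cover $[-1,1]^d$ by finitely many polytopes $P$ on which $u\mapsto\sigma(Xu)$ is affine. By (F1), it suffices to lift each $\operatorname{conv}(P\cap S^{d-1})$. Let $B$ be the closed unit ball and $P'=\{u\in P:\|u\|_2\ge1\}$. We claim that

$$\operatorname{conv}(P\cap S^{d-1})=B\cap\operatorname{conv}P'. \tag{5}$$

The inclusion $\subseteq$ is clear, and unit vectors on the right belong to the left. Let $z=\sum_i\lambda_iz_i$ be a convex combination of points of $P'$ with $\|z\|_2<1$. Choose $t_i\in(0,1]$ such that $z_i'=z+t_i(z_i-z)$ has unit norm. Then $z_i'\in P$ and $\sum_i(\lambda_i/t_i)(z_i'-z)=0$, which proves (5).

Finally, $\operatorname{conv}P'$ is a polytope, as is known from reverse convex programming [14]. Indeed, suppose $z\in P'$ lies in the relative interior of a face of $P$ of dimension at least two. That face has a direction $v\perp z$, and $z\pm\eta v\in P'$ for small $\eta$. So the extreme points lie on edges or vertices of $P$, and each edge contains at most four. Thus (5) is described by linear inequalities and one second-order cone constraint.

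## 4 Bias Extraction

The neurons in (1) have no bias. We show that selection creates an arbitrary bias for each data point, at the cost of one dimension. Put $q=d-2$ and

$$\mathcal W=\operatorname{span}\{w\mapsto\sigma(b+t^Tw):b\in\mathbb R,\ t\in\mathbb R^{q+1}\}\subseteq C(S^q).$$

We number the coordinates of $u$ as $u_0,\dots,u_{d-1}$.

**Lemma 4.1 (Bias extraction).** *Let $\sigma$ be admissible. Assume that either*

*(a) $\sigma$ is not a power activation, or*

*(b) $\sigma$ is a power activation with a nonzero term of integer exponent $k\ge3$.*

*Then finitely many selections lead from $\mathcal N$ to a set with the same feature vectors as the sphere*

$$\big\{\big(\xi,(s,\sqrt{1-s^2}\,w)\big):w\in S^q\big\}, \tag{6}$$

*for some fixed $\xi$ and $0<|s|<1$. Consequently, every body of $(S^q,\mathcal W)$ is an affine image of an affine slice of a neural body. In case (a), the selecting functions depend only on $(\xi,u_0)$ and use a number of data points that depends only on $\sigma$.*

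Case (b) uses the following fact, proved in the appendix.

**Lemma 4.2.** *Let $k\ge3$ be an integer, and let $\tau(s)=s^k$ or $\tau(s)=s^k\operatorname{sgn}(s)$. Some finite linear combination $\varphi$ of translates of $\tau$ satisfies $0\le\varphi(t)\le t^2$ on $\mathbb R$ and $\varphi(t)=t^2$ on $[-2,2]$.*

*Proof of Lemma 4.1.* **Step 1: leaving the poles and the equator.** We first reach a set of the form $\{(\xi,u):(\xi,u_0)\in Y\}$, where $Y$ is a compact subset of $\{\pm1\}\times\{0<|s|<1\}$.

Let $\tau\neq0$ be the even or the odd part of $\sigma-\sigma(0)$. All functions $\xi\tau(x^Tu)$ lie in $\mathcal V_\sigma$. Let $G$ be the span of the functions $\tau(\lambda\,\cdot)$, $\lambda>0$, on $[-1,1]$. If some nonzero $g\in G$ has $g(1)=0$, then $g$ vanishes at $-1,0,1$, and we select with $\xi g(u_0)$.

Otherwise $G$ is spanned by a single $g$ with $g(1)=1$. Then $\tau(\lambda s)=\tau(\lambda)g(s)$ for all $\lambda>0$ and $s\in[0,1]$. Applying this twice gives $g(ss')=g(s)g(s')$. Since $g$ is continuous and $g(0)=0$, we get $g(s)=s^a$ for some $a>0$, and $\tau$ is a multiple of $s^a$ on $(0,\infty)$. If this happens for every nonzero part, then $\sigma$ is a power activation. This settles case (a).

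In case (b), the term of exponent $k$ is a multiple of one of the functions $\tau$ in Lemma 4.2. Write $\varphi=\sum_jc_j\tau(\cdot-t_j)$ and set

$$f(u)=\sum_{i\ge1}\sum_jc_j\tau(u_i-t_ju_0).$$

Since $\tau$ is multiplicative, $f(u)=\tau(u_0)\sum_{i\ge1}\varphi(u_i/u_0)$ for $u_0\ne0$. Hence $|f(u)|\le|u_0|^{k-2}(1-u_0^2)$ on the sphere. The right side is largest exactly when $u_0^2=(k-2)/k$. At those points $|u_i/u_0|\le\sqrt2$, so equality holds. Selecting with $\xi f$ gives a set of the required form.

**Step 2: making $Y$ finite.** Let $I$ be an open interval that avoids $0$ and on which $\sigma$ is injective. The values of $u_0$ occurring in $Y$ form a compact set that avoids $0$, so finitely many intervals $I/\lambda_i$ cover them. Select successively with the functions $\xi\sigma(\lambda_iu_0)$. Afterwards each of these functions is constant on $Y$. Each interval then contributes at most one point for each sign $\xi$, so $Y$ is finite.

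**Step 3: reaching one sphere.** As long as some function $\xi\sigma(\lambda u_0)$ is nonconstant on $Y$, select with it. This process stops. At the end, any two points $(\xi,s),(\xi',s')\in Y$ satisfy

$$\xi\sigma(\lambda s)=\xi'\sigma(\lambda s')\qquad\text{for all }\lambda\in\mathbb R.$$

If $|s'|<|s|$, iteration gives $|\sigma|\equiv|\sigma(0)|$, which is impossible. So $s'=\pm s$ and $\xi'\sigma(t)=\xi\sigma(\pm t)$ for all $t$. A neuron $(\xi',u)$ with $u_0=s'$ therefore has the same features as $(\xi,\pm u)$, which lies in (6).

On (6), the data point $x=(b/s,\ t/\sqrt{1-s^2})$ has the feature $\xi\sigma(b+t^Tw)$. The statement about bodies follows from (3). ∎

## 5 Nonexistence of Semidefinite Lifts

### 5.1 Smooth Pieces Have Degree at Most Two

A general smooth activation produces polynomials only as limits of finite differences. We therefore need an obstruction that survives small perturbations. Its proof is in the appendix.

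**Proposition 5.1 (Stable local obstruction).** *Let $\Omega$ be a compact metrizable space with an open subset $U$ identified with a ball around $0$ in $\mathbb R^q$. Let $p$ be a positive definite form of degree $2k$ on $\mathbb R^q$ that is not a sum of squares. Let $F_0:\Omega\to\mathbb R^N$ be continuous, and smooth with bounded derivatives on $U$. Assume that*

*(i) every polynomial of degree at most $2k$ is the order-$2k$ Taylor polynomial at $0$ of some affine function of $F_0$;*

*(ii) some affine function $e_0$ of $F_0$ is positive on $\Omega\setminus\{0\}$ and has order-$2k$ Taylor polynomial $p$ at $0$.*

*Let $F$ be continuous on $\Omega$ and smooth on $U$. If $F$ is close enough to $F_0$, uniformly on $\Omega$ and in $C^{2k+1}(U)$, then $\operatorname{conv}F(\Omega)$ has no $2k$-conic lift.*

Suppose $\sigma$ is smooth near $b$. Then

$$\frac{\partial^j}{\partial\lambda^j}\,\sigma(b+\lambda t^Tw)\Big|_{\lambda=0}=\sigma^{(j)}(b)\,(t^Tw)^j. \tag{7}$$

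The left side is a limit of finite differences, in every $C^i$ norm on the sphere. These differences are smooth elements of $\mathcal W$. If $\sigma$ is a polynomial of degree $j$ on an interval, the derivatives in (7) are finite combinations of values, so $\mathcal W$ contains all polynomials of degree at most $j$.

**Lemma 5.2.** *Let $q\ge4$, and let $\sigma$ be smooth on an open interval $I$.*

*(a) If $k\ge2$ and $\sigma^{(2k)}\not\equiv0$ on $I$, then some body of $(S^q,\mathcal W)$ has no $2k$-conic lift.*

*(b) If $(S^q,\mathcal W)$ is liftable, then $\sigma$ is a polynomial of degree at most two on $I$.*

*Proof.* (a) Let $F_0$ list all monomials in $w$ of degree at most $2k$. Near the north pole, use the coordinates $z=(w_1,\dots,w_q)$. Condition (i) is clear. Take $p$ from (F2). Then

$$e_0=p(z)+(1-w_{q+1})^{k+1}$$

satisfies (ii), because its second term is $O(\|z\|^{2k+2})$ near the north pole and positive elsewhere.

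No derivative $\sigma^{(j)}$ with $j\le2k$ vanishes identically on $I$, and powers of linear forms span all forms. By (7), $F_0$ is a $C^{2k+1}$ limit of smooth tuples from $\mathcal W$. Proposition 5.1 applies.

(b) By (a) with $k=2$, $\sigma$ is a polynomial of degree at most three on $I$. Suppose the degree is three, so that $\mathcal W$ contains all cubics. Selecting with $-\sum_{i>5}w_i^2$ reduces to $S^4$.

Identify $\mathbb R^5$ with the traceless symmetric $3\times3$ matrices, and select with Cartan's cubic $\operatorname{tr}(w^3)$. On the unit sphere, its maximizers are the matrices with spectrum $(2,-1,-1)/\sqrt6$, namely

$$w=(3vv^T-I_3)/\sqrt6,\qquad v\in S^2.$$

Every sextic monomial in $v$ is a product of three entries of $vv^T$, and hence a cubic polynomial in $w$. So the first set in (4) has a semidefinite lift, a contradiction. ∎

### 5.2 Lifts Force Regularity

**Lemma 5.3.** *Let $q\ge4$, let $\sigma$ be admissible, and let $(S^q,\mathcal W)$ be liftable. Then every bounded interval splits into finitely many intervals on which $\sigma$ is a polynomial of degree at most two.*

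*Proof.* **Step 1: $\sigma$ is analytic somewhere.** Choose $b,\delta$ such that $g(s)=\sigma(b+\delta s)$ is $C^1$ with $g'\ne0$ near $[-1,1]$. Then

$$M=\{(g(w_1),\dots,g(w_{q+1})):w\in S^q\}$$

is a compact $C^1$ hypersurface. Its equation is $\sum_i\psi(z_i)=1$, where $\psi=(g^{-1})^2$.

The set $\operatorname{conv}M$ is a body, so it is semialgebraic. So is its set of extreme points $E\subseteq M$. Consider the semialgebraic set

$$\Gamma=\{(z,\nu)\in E\times S^q:\ z\text{ maximizes }\langle\nu,\cdot\rangle\text{ on }\operatorname{conv}M\}.$$

It projects onto $S^q$, so $\dim\Gamma\ge q$. It has at most two points over each $z$, because $\nu$ must be normal to $M$. Hence $\dim E\ge q$, and $E$ contains a $q$-dimensional analytic submanifold. By invariance of domain, this submanifold is open in $M$.

Pick a point of it at which all $w_i\ne0$, so that all $\psi'(z_i)\ne0$. Near that point, $M$ is an analytic graph $z_{q+1}=A(z_1,\dots,z_q)$. Differentiating the equation of $M$ gives

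$$\psi'(z_1)=\psi'(z_2)\,\frac{\partial_1A}{\partial_2A}.$$

Fixing $z_2,\dots,z_q$ shows that $\psi$ is analytic on an interval. So are $g^{-1}=\pm\sqrt\psi$ and its inverse $g$. Thus $\sigma$ is analytic and nonconstant on some interval.

**Step 2: $\sigma$ is piecewise analytic everywhere.** By Lemma 5.2(b), $\sigma$ is a polynomial of degree one or two on that interval. So $\mathcal W$ contains the linear functions. For each $R>0$, the set

$$\operatorname{conv}\{(w,\sigma(Rw_1)):w\in S^q\}$$

is therefore a body. Its extreme points are exactly the listed points, since each $w$ is extreme in the unit ball. It follows that $\sigma$ is semialgebraic on $[-R,R]$, and hence analytic there outside a finite set. Apply Lemma 5.2(b) to each piece. ∎

### 5.3 Breakpoints and Curvature Cannot Coexist

**Lemma 5.4.** *Let $q\ge4$, and let $h$ vanish on $[0,1]$ and be positive on $[-1,0)$. If $\mathcal V\subseteq C(S^q)$ contains all quadratic forms and all functions $h(w_i)$, then $(S^q,\mathcal V)$ is not liftable.*

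*Proof.* Selecting with $-\sum_ih(w_i)$ leaves the nonnegative unit vectors. The features $w_iw_j$ then give the third set in (4). ∎

We now prove that 1 implies 2 in Theorem 3.1. Assume that $(\mathcal N,\mathcal V_\sigma)$ is liftable.

Suppose first that Lemma 4.1 applies. Then $(S^q,\mathcal W)$ is liftable, and $\sigma$ is piecewise of degree at most two by Lemma 5.3. If statement 2 fails, then $\sigma$ has both a piece of degree exactly two and a breakpoint $s_0$ between distinct polynomials $P_-$ and $P_+$. The former puts all quadratic polynomials in $\mathcal W$. For small $\delta>0$, the function

$$h(s)=\sigma(s_0+\delta s)-P_+(s_0+\delta s)$$

vanishes on $[0,1]$ and has one strict sign on $[-1,0)$. Lemma 5.4, applied to $h$ or $-h$, gives a contradiction.

If Lemma 4.1 does not apply, then $\sigma$ has the form (2) and its nonzero terms have exponents in $\{1,2\}$. Suppose its odd part is a nonzero multiple of $\tau(s)=s|s|$. We have $\xi\sum_i\tau(u_i)\le1$, with equality exactly when $\xi u\ge0$. On this selected set, $\xi\tau(u_i+u_j)=(u_i+u_j)^2$ for all $i,j$. These features give the third set in (4), a contradiction. Hence $\sigma$ is $c_0+c_1|s|+c_2s$ or $c_0+c_1s^2+c_2s$, and statement 2 holds.

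### 5.4 Size of the Lifts

It remains to exclude polynomial size when $\sigma$ is piecewise affine but not affine. At a breakpoint $s_0$, for small $\delta$ and all $|s|\le2$,

$$\sigma(s_0+\delta s)+\sigma(s_0-\delta s)-2\sigma(s_0)=c|s|,\qquad c\ne0. \tag{8}$$

If $0$ is a breakpoint, select with $\xi\sum_i|u_i|$. This leaves $\xi=1$ and $u\in\{\pm d^{-1/2}\}^d$. The features $|u_i-u_j|$ then give a multiple of the cut polytope on $d$ vertices.

If $0$ is not a breakpoint, then $\sigma$ is not a power activation. We apply Lemma 4.1(a) and make the same construction on $S^{d-2}$.

Both cases use $O(d^2)$ data points, so (F5) excludes lifts of polynomial size. This completes the proof of Theorem 3.1. ∎

## 6 Other Regularizers and Other Cones

In [1], the choice of regularizer decides whether training is tractable. One might therefore hope that another regularizer rescues the smooth activations. One might also hope that exponential cones succeed where semidefinite cones fail.

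Let $\Omega=-\Omega\subset\mathbb R^d$ be compact, and let $\omega:\Omega\to(0,\infty)$ be continuous and even. Constrain $u_j\in\Omega$ and use the penalty $\sum_j\omega(u_j)|\alpha_j|$. The neural body becomes

$$\operatorname{conv}\{\pm\sigma(Xu)/\omega(u):u\in\Omega\}. \tag{9}$$

We assume that, near some point $u^\circ\ne0$, the set $\Omega$ is a smooth submanifold of dimension at least three and $\omega$ is smooth.

**Theorem 6.1 (Smooth activations with general penalties).** *Let $\sigma$ be smooth on $\mathbb R$, with $\sigma^{(j)}(0)\ne0$ for all large even $j$ or for all large odd $j$. For every such $\Omega,\omega$ and every $\kappa$, there are $n$ and a nonempty open set of matrices $X\in\mathbb R^{n\times d}$ for which (9) has no $\kappa$-conic lift.*

The hypothesis holds for tanh, sigmoid, sine, GELU, swish and softplus. Deleting data points projects the neural body, so one bad block of $n$ rows makes a whole data set bad. For independent Gaussian data, a lift therefore fails to exist with probability exponentially close to one as the sample size grows.

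*Proof of Theorem 6.1.* Fix $k\ge3$ with $2k\ge\kappa$, and take $p$ from (F2). Put $\epsilon=1$ in the even case and $\epsilon=-1$ in the odd case. Say that $f$ has parity $\epsilon$ if $f(-u)=\epsilon f(u)$.

Let $\mathcal H$ be the $C^{2k+1}$ closure of $\operatorname{span}\{\sigma(x^Tu)\}$ on a large ball containing $\Omega$. By (7) with $b=0$, it contains all forms of parity $\epsilon$ and degree at least some $j_0$. It then contains every smooth $f$ of parity $\epsilon$ that vanishes near $0$. To see this, approximate $f/\|u\|_2^{2j_0}$ by polynomials of parity $\epsilon$ and multiply back.

Let $z$ be local coordinates on $\Omega$ centered at $u^\circ$. Extend $z$ and $\omega$ smoothly to a small ball $O$ around $u^\circ$, chosen so that $O\cap(-O)=\emptyset$ and $p(z)\le1$ on $O$.

If $\sigma$ has parity $\epsilon$, put $h=0$. Otherwise let $h$ be a small multiple of $\sigma(x^Tu)-\epsilon\sigma(-x^Tu)$. Choose $x$ and the multiple, and shrink $O$, so that $h>0$ on $O$ and $|h|<\omega/2$ on $\Omega$.

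Let $0\le\chi\le1$ be a smooth cutoff that is compactly supported in $O$ and equals $1$ near $u^\circ$. For smooth $g$ on $O$, let $[g]\in\mathcal H$ be the extension of $\chi g$ with parity $\epsilon$. Define

$$f_0=[\,\omega(1-p(z))-h\,]+h.$$

Outside $\pm O$ we have $f_0=h$. For $u\in O\cap\Omega$,

$$f_0(u)=\chi\omega(1-p)+(1-\chi)h,\qquad\epsilon f_0(-u)=\chi\omega(1-p)-(1+\chi)h.$$

Thus $|f_0|<\omega$ on $\Omega$, except at $u^\circ$ and, when $h=0$, at $-u^\circ$. When $h=0$, the signed neurons $(\xi,u)$ and $(\epsilon\xi,-u)$ have the same features, and we identify them.

On the resulting space of signed neurons, let

$$F_0=\frac{\xi}{\omega}\Big(f_0,\ \big([\omega z^\gamma]\big)_{|\gamma|\le2k}\Big),\qquad e_0=1-\frac{\xi f_0}{\omega}.$$

These satisfy (i) and (ii) of Proposition 5.1 at $(1,u^\circ)$. Since $f_0$ and the functions $[\omega z^\gamma]$ lie in $\mathcal H$, there are matrices $M$ and $X$ for which $F=\xi M\sigma(Xu)/\omega$ is as close to $F_0$ as the proposition requires. This remains true under small changes of $X$. The convex hull of the image of $F$ is a linear image of (9), so (9) has no $2k$-conic lift. ∎

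For the original problem (1), global smoothness is not needed. Lemmas 4.1(a) and 5.2(a) give the following statement, which covers ELU and softsign.

**Corollary 6.2.** *Let $\sigma$ be continuous and not fractional. Suppose that on some interval it is analytic and not a polynomial. Then for every $\kappa$ there is $X\in\mathbb R^{n\times6}$ such that $\mathcal K_\sigma(X)$ has no $\kappa$-conic lift.*

## 7 Fractional Activation Networks

The activation $|s|^a$ with $0<a<1$ is analytic and non-polynomial away from the origin. Nevertheless, it has an exact formulation once the neurons are normalized by $\|u\|_a^a=\sum_i|u_i|^a=1$.

Let $x_1,\dots,x_n$ be the rows of $X$. Consider all lines orthogonal to $d-1$ linearly independent vectors among $x_1,\dots,x_n$ and the $d$ coordinate vectors. Let $\mathcal U$ contain one vector with $\|u\|_a=1$ from each such line. Then $|\mathcal U|\le\binom{n+d}{d-1}$.

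**Theorem 7.1 (Globally optimal convex program for fractional activations).** *Let $\sigma(s)=|s|^a$ with $0<a<1$. Problem (1), with $\|u_j\|_a=1$ in place of $\|u_j\|_2=1$, has the same optimal value as*

$$\min_{\alpha\in\mathbb R^{\mathcal U}}\ \ell\Big(\sum_{u\in\mathcal U}|Xu|^a\alpha_u,\ y\Big)+\beta\|\alpha\|_1. \tag{10}$$

*Every solution of (10) gives a globally optimal network, which can be reduced to at most $n+1$ neurons.*

The proof rests on a maximum principle, proved in the appendix. It comes from the classical fact that $|s|^a$ is, up to a constant, the fundamental solution of a fractional Laplacian on the line [20].

**Lemma 7.2.** *Let $0<a<1$ and $\varphi(s)=c+\sum_{l=1}^L\gamma_l|s-s_l|^a$, where $L\ge1$. If $\sum_l\gamma_l\ge0$ and $\varphi(s_l)\ge0$ for all $l$, then $\varphi\ge0$ on $\mathbb R$.*

*Proof of Theorem 7.1.* It suffices to show that the neural body equals $\operatorname{conv}\{\pm|Xu|^a:u\in\mathcal U\}$. We compare support functions. Fix $v\in\mathbb R^n$, let $t=\max_{u\in\mathcal U}\big|v^T|Xu|^a\big|$, and define

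$$g(u)=t\sum_i|u_i|^a-\sum_iv_i|x_i^Tu|^a=\sum_lc_l|z_l^Tu|^a.$$

Here $z_l$ runs over the data and coordinate vectors. We must show that $g\ge0$.

Call an intersection of subspaces $z_l^\perp$ a flat, and include $\mathbb R^d$ as the empty intersection. We show that $g\ge0$ on each flat, by induction on its dimension. In dimension one, this follows from homogeneity and the choice of $t$.

Let $u$ lie in a flat $H$ of dimension at least two, and in no smaller flat. Since the coordinate vectors are among the $z_l$, the flat $H$ contains a one-dimensional flat $\mathbb Rr$. The function $\varphi(s)=g(u+sr)$ has the form in Lemma 7.2, with one term for each $l$ such that $z_l^Tr\ne0$.

We have $\sum_l\gamma_l=g(r)\ge0$. Each point $u+s_lr$ lies in the smaller flat $H\cap z_l^\perp$, so $\varphi(s_l)\ge0$. The lemma gives $g(u)=\varphi(0)\ge0$. The bound on the number of neurons follows from Carathéodory's theorem. ∎

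## 8 Vector Output and Deeper Networks

The vector output formulation in [1] penalizes $\sum_j\|\alpha_j\|_1$, where $\alpha_j\in\mathbb R^C$. The Euclidean penalty $\sum_j\|\alpha_j\|_2$ is the one that weight decay induces for ReLU. Its neural body is

$$\operatorname{conv}\{\sigma(Xu)\alpha^T:\|u\|_2=\|\alpha\|_2=1\}. \tag{11}$$

**Theorem 8.1 (Vector outputs with the Euclidean penalty).** *Let $\sigma$ be admissible, not fractional and not affine. For $C=10$, there is $X\in\mathbb R^{n\times6}$ such that (11) has no semidefinite lift.*

In particular, the copositive programs of [7] cannot be replaced by semidefinite ones.

*Proof.* The available features are $\alpha_lf(u)$ with $f\in\operatorname{span}\{\sigma(x^Tu)\}$. The projection of (11) onto its first column is $\mathcal K_\sigma(X)$. By Theorem 3.1, three cases remain.

*Degree two.* All quadratic forms $f$ are available. Identify $\mathbb R^{10}$ with the symmetric $4\times4$ matrices, and let $v$ consist of four coordinates of $u$. Selecting with $v^T\alpha v$ forces $\|v\|_2=1$ and $\alpha=vv^T$. The features $\alpha_lv_iv_j$ give the second set in (4).

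*Piecewise affine with a breakpoint at $0$.* By (8), we may select with $\sum_i\alpha_i|u_i|$. This forces $\alpha_i=|u_i|$. The features $\alpha_i|u_j|$ give the third set in (4).

*Piecewise affine with no breakpoint at $0$.* Apply Lemma 4.1(a), and let $Y$ be the final set in its proof. The selecting functions are piecewise affine in $u_0$, so their body is a polytope. All faces of a polytope are exposed, so a single piecewise affine function $\xi g(u_0)$ selects $Y$.

Let $\Delta(u)$ be the distance from $u_0$ to the values occurring in $Y$. Since $g$ is piecewise affine and $Y$ is finite,

$$g(u_0)^2\le\max g^2-c\,\Delta(u)\qquad\text{for some }c>0.$$

Choose $h_1,\dots,h_5\in\operatorname{span}\{\sigma(x^Tu)\}$ with $h_i=w_i$ on the sphere (6). If $Y$ has a second point, then on the second sphere all these functions repeat their values up to a common sign. The $h_i$ are Lipschitz, so $\sum_ih_i^2\le1+c'\Delta$ for some $c'$.

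For small $\delta$, the norm of $F=(g,\delta h_1,\dots,\delta h_5,0,\dots,0)$ is therefore largest exactly where $\Delta=0$. Selecting with $\alpha^TF(u)$ forces $\Delta=0$ and $\alpha=F/\|F\|_2$, and the common sign cancels in each feature $\alpha_lf(u)$. The features now include $\mathcal W$ and $w_i\mathcal W$ on $S^4$. In particular they include $|w_i|-w_i$ and $w_iw_j$, so Lemma 5.4 applies. ∎

Next, consider three-layer networks

$$f(x)=\sum_j\alpha_j\,\sigma\Big(\sum_l\gamma_{jl}\,\sigma(x^Tu_{jl})\Big),\qquad\|u_{jl}\|_2=1,\quad\sum_l|\gamma_{jl}|\le1,$$

with penalty $\sum_j|\alpha_j|$. Their neural body is $\operatorname{conv}\{\pm\sigma(h):h\in\mathcal K_\sigma(X)\}$.

**Theorem 8.2 (Three layers).** *If $\sigma(s)=as^2+bs+c$ with $a\ne0$, then this body has no semidefinite lift for some $X\in\mathbb R^{n\times4}$.*

*Proof.* A signed neuron in the second hidden layer is a polynomial in $x$. Its quartic part is $\xi a^3(x^TZx)^2$, where $Z$ ranges over the symmetric matrices of nuclear norm at most one. The coefficients of this part are linear combinations of point evaluations, so they are available features.

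Select with the standard Gaussian average

$$\xi\,\mathbb E_x(x^TZx)^2=\xi\big((\operatorname{tr}Z)^2+2\|Z\|_F^2\big)\le3.$$

Equality holds exactly when $\xi=1$ and $Z=\pm vv^T$ with $\|v\|_2=1$. The quartic coefficients then give the second set in (4). ∎

## 9 Discussion

We have shown that exact semidefinite training of (1) relies on one of two structures. For piecewise affine activations it is a decomposition into polyhedra, and for degree two polynomials it is the S-procedure. The two cannot be combined, since a breakpoint together with curvature produces the copositive cone. A smooth piece of higher degree produces nonnegative polynomials that are not sums of squares.

The results concern exact formulations. They do not exclude approximations whose size grows with the accuracy. Theorem 3.1 also leaves open the dimensions below six, the activations that are not admissible, and the fractional activations under Euclidean normalization. Theorem 7.1 shows that this last family contains positive results under another normalization. We do not know whether $|s|^a$, for rational $0<a<2$ with $a\ne1$, has a semidefinite lift under the Euclidean one.

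## References

[1] B. Bartan and M. Pilanci. Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time. arXiv:2101.02429, 2021.

[2] M. Pilanci and T. Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. ICML, 2020.

[3] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2(1):26–44, 2018.

[4] M. Bodirsky, M. Kummer and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[5] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Comm. Math. Phys.*, 386, 2021.

[6] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015.

[7] A. Sahiner, T. Ergen, J. Pauly and M. Pilanci. Vector-output ReLU neural network problems are copositive programs. arXiv:2012.13329, 2020.

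[8] Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv:2311.10972, 2023.

[9] R. Hildebrand. Semi-definite representations for sets of cubics on the 2-sphere. arXiv:2103.13270, 2021.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[11] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

[12] T. Netzer and D. Plaumann. *Geometry of Linear Matrix Inequalities*. Birkhäuser, 2023.

[13] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38, 2013.

[14] R. J. Hillestad and S. E. Jacobsen. Reverse convex programming. *Appl. Math. Optim.*, 6, 1980.

[15] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

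[16] T. Ergen, H. I. Gulluk, J. Lacotte and M. Pilanci. Globally optimal training of neural networks with threshold activation functions. arXiv:2303.03382, 2023.

[17] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3, 2019.

[18] J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30, 2020.

[19] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[20] N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

[21] C. de Boor. *A Practical Guide to Splines*. Springer, 1978.

## Appendix A: Proofs

*Proof of Proposition 5.1.* **Step 1: moving the zero.** Let $T(F,z)$ be the linear map that sends the coefficients of an affine function of $F$ to its order-$2k$ Taylor polynomial at $z$, written in the displacement $h$. By (i), $T(F_0,0)$ is onto. So for $(F,z)$ near $(F_0,0)$ there is an affine function $e_z$ of $F$ with

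$$e_z(z+h)=p(h)+O(\|h\|^{2k+1}), \tag{12}$$

and its coefficients tend to those of $e_0$ as $(F,z)\to(F_0,0)$.

The constant in (12) is uniform and $p$ is positive definite. Hence $e_z\ge0$ on a fixed neighborhood of $0$. Outside that neighborhood, $e_0$ is bounded away from zero, so $e_z>0$ there by uniform convergence. We fix $F$ and a ball $U_0\subseteq U$ such that $e_z\ge0$ on $\Omega$ for every $z\in U_0$.

**Step 2: factorization.** Suppose that $K=\operatorname{conv}F(\Omega)=\pi(\mathcal C\cap\mathcal L)$ is a $2k$-conic lift. Replace $\mathcal C$ by its smallest face containing $\mathcal C\cap\mathcal L$, and work in the span of that face. The face is again a product of the permitted kind, and now $\mathcal L$ meets its interior.

By conic duality, every affine function $e$ that is nonnegative on $K$ satisfies $e\circ\pi=\langle\Lambda,\cdot\rangle+\mu$ on $\mathcal L$, for some $\Lambda\in\mathcal C^*$ and $\mu\ge0$. This is the factorization argument of [13].

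By (F6), choose a definable section $(A,a_1,\dots,a_J):K\to\mathcal C\cap\mathcal L$ of $\pi$. Split $K$ into finitely many $C^{2k}$ submanifolds on which $A^{1/2}$ and all $a_j$ are $C^{2k}$. Their preimages under $F$ are locally closed and cover $U_0$. A locally closed set with empty interior is nowhere dense, so one preimage contains a ball $U_1\subseteq U_0$.

Composing with $F$, we regard $A^{1/2}$ and the $a_j$ as $C^{2k}$ functions on $U_1$. For every $z\in U_0$, there are $B\succeq0$, $b_j\in\mathcal C_j^*$ and $\mu\ge0$ such that

$$e_z=\|B^{1/2}A^{1/2}\|_F^2+\sum_j\langle b_j,a_j\rangle+\mu\qquad\text{on }U_1. \tag{13}$$

All summands are nonnegative.

**Step 3: the small cones.** Fix $j$. For $0\le i\le2k$, let

$$E_i(z)=\operatorname{span}\{\partial^\gamma a_j(z):|\gamma|\le i\},\qquad E_{-1}=\{0\}.$$

Rank is lower semicontinuous, so we can shrink the ball $U_1$ until all these dimensions are constant. They are at most $2k$. Hence $E_{i-1}=E_i$ for some $0\le i\le2k$.

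The family $E_{i-1}(z)$ is then a $C^1$ subbundle closed under differentiation, so it does not depend on $z$. It contains all values of $a_j$ on $U_1$. Consequently, if a function $\langle b,a_j\rangle$ and its derivatives of order below $2k$ vanish at one point of $U_1$, then it vanishes on $U_1$. Repeat this shrinking for every $j$.

**Step 4: the contradiction.** Take $z\in U_1$. By (12) and nonnegativity, each summand in (13) is $O(\|h\|^{2k})$ at $z+h$. So $\mu=0$, and all terms $\langle b_j,a_j\rangle$ vanish by Step 3.

Each entry of $B^{1/2}A^{1/2}$ is $C^k$ and is $O(\|h\|^k)$. It therefore equals a form of degree $k$ plus $o(\|h\|^k)$. Comparing with (12) shows that $p$ is the sum of the squares of these forms, a contradiction. ∎

*Proof of Lemma 4.2.* The translates of $s^k$ span all polynomials of degree at most $k$, so in this case we take $\varphi(t)=t^2$.

Let $\tau(s)=s^k\operatorname{sgn}(s)$, and let $B$ be the centered cardinal B-spline of degree $k$ [21]. It is nonnegative and compactly supported. It has the form $\sum_ic_i(t-t_i)_+^k$ with $\sum_ic_i(t-t_i)^k\equiv0$, so $B=\frac12\sum_ic_i\tau(\cdot-t_i)$. It also satisfies

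$$t^2=\sum_{j\in\mathbb Z}\Big(j^2-\frac{k+1}{12}\Big)B(t-j).$$

Let $\varphi$ be the partial sum over $|j|\le J$, for large $J$. The omitted coefficients are positive, so $\varphi\le t^2$, with equality for $|t|\le J-k$. For $|t|>J-k$, only terms with positive coefficients are nonzero, so $\varphi\ge0$. ∎

*Proof of Lemma 7.2.* For $b\ne0$, substitute $h=b/z$ and put $R=|b|/\eta$. Then

$$\int_{|h|>\eta}\frac{|b+h|^a-|b|^a}{|h|^{2+a}}\,dh=\frac1{|b|}\int_{-R}^R\big(|z+1|^a-|z|^a\big)\,dz=\frac1{|b|}\int_R^{R+1}\big(z^a-(z-1)^a\big)\,dz. \tag{14}$$

The right side is $O(R^{a-1})$, so it tends to zero as $\eta\to0$.

By adding $\delta|s-s_1|^a$ and then letting $\delta\to0$, we may assume that $\sum_l\gamma_l>0$. Then $\varphi$ tends to $+\infty$ in both directions, and attains its minimum at some $s^*$.

Suppose $\varphi(s^*)<0$. Then $s^*$ differs from every $s_l$, and (14) gives

$$\lim_{\eta\to0}\int_{|h|>\eta}\frac{\varphi(s^*+h)-\varphi(s^*)}{|h|^{2+a}}\,dh=0.$$

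The integrand is nonnegative, and positive for large $|h|$. This is a contradiction. ∎
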